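# Length-Independent Sample Complexity of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when hard-attention Transformers on token inputs have sample complexity independent of the input length, and how large it then is. Consider depth $L$, $W$ real parameters and no positional encoding. After removing a null set of weights, the worst-case VC dimension on strings of all lengths is $\Theta(WL^2\log(W/L))$. With all weights allowed, it depends on how attention breaks ties. It is unchanged for leftmost attention, is $(W/L)^{\Theta(L)}$ for rightmost attention, and grows as $\Theta(WL\log T)$ with the length $T$ for average attention. Every positional encoding with infinitely many values also makes it unbounded. For almost all weights, teacher forcing learns from $\Theta(WL^2\log(W/L))$ chains of thought of arbitrary length, and this is optimal. Learning from final answers alone is also length-independent, but needs exponentially many examples in $L$.

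## 1 Introduction

A Transformer applies one set of weights to inputs of every length. It is natural to hope that one sample size also suffices for every length. Yang, Srebro and Li (2026) start from this hope. For hard attention with arbitrary real weights, they bound the VC dimension by $O(WL\log(TW))$ and give a nearly matching lower bound.

Their length-dependent lower bounds supply position $t$ with the numbers $t$ and $t^2$, through the input or the positional encoding. Their model also allows token inputs with no positional encoding (NoPE) and three tie-breaking rules. Whether $\log T$ is necessary in those cases is left open.

Other work does not decide this. Length-independent bounds are known under norm constraints (Trauger and Tewari, 2024, improving on Edelman et al., 2022). For softmax with unrestricted weights, Dooley et al. (2026) prove an $O(T^4)$ bound, and Furuya et al. (2026) exhibit a threshold class with infinite VC dimension over all lengths. Hanneke et al. (2026) and Li (2026) remove the dependence on the length of a chain of thought (CoT), provided the next-token class has finite dimension to begin with. **For which Transformers is that dimension finite, and how does it scale with size, depth and number of heads?**

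**VC Dimension over All Lengths.** Section 3 answers this for hard attention. Under NoPE, the worst case over architectures for long inputs is as follows.

| Weights | Tie-breaking rule | VC dimension |
|---|---|---|
| almost all | any | $\Theta(WL^2\log(W/L))$ |
| all | leftmost | $\Theta(WL^2\log(W/L))$ |
| all | rightmost | $(W/L)^{\Theta(L)}$ |
| all | average | $\Theta(WL\log T)$ |

For almost all weights, length independence therefore costs one more factor of depth than a ReLU network. For rightmost attention with $h$ heads per layer, the dimension is $W(h+1)^{L\pm O(1)}$ up to a factor $\log W$. We also treat every fixed additive positional encoding. A tie-breaking rule and an encoding give length-independent sample complexity at all model sizes exactly when all the resulting Transformers have finitely many hidden vectors.

**Autoregressive CoT.** Section 4 shows that the same table governs learning with CoT supervision. It also addresses the question of Yang, Srebro and Li about learning without traces. For leftmost and rightmost attention, every fixed architecture is learnable from final answers with a number of examples logarithmic in the context length, whatever the encoding. Under NoPE this number is bounded, but it is exponential in the depth even after removing a null set of weights.

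The polynomial upper bound replaces each input by a short subsequence that is equivalent to it for all weights at once. The VC lower bounds use one construction, which turns any $N$ distinct hidden values on a single string into $\Omega(WL\log(N/L))$ shattered strings.

## 2 Preliminaries: Transformers and Tie-Breaking

Logarithms are base 2. The vocabulary $\Sigma$ has size $K\ge2$, and input strings are nonempty.

### 2.1 Transformers

We use the model of Yang, Srebro and Li (2026), with exact real arithmetic.

**Input Layer.** Position $t\ge0$ starts with $H^{(0)}_t=\mathsf{TE}(x_t)+p(t)$. The token embedding $\mathsf{TE}$ is trainable. The encoding $p:\mathbb N\to\mathbb R^{d_p}$ is fixed, and is padded with zeros to the embedding dimension. Let $P(T)$ be the number of distinct vectors among $p(0),\dots,p(T-1)$. NoPE means $p=0$. We call a pair $(x_t,p(t))$ a *letter*.

**Layers.** Block $\ell$ has $h_\ell\ge1$ heads, each with its own affine maps $\mathsf{Qry},\mathsf{Key},\mathsf{Val}$. At position $t$, a head maximizes $\langle\mathsf{Qry}(H_t),\mathsf{Key}(H_s)\rangle$ over $s\le t$. It returns $\mathsf{Val}(H_s)$ at the *leftmost* maximizer, at the *rightmost* one, or *averaged* over all of them. The head outputs are summed and passed through a position-wise ReLU network of bounded depth. Residual connections are allowed, and there is no normalization.

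**Output Layer.** A classifier thresholds a linear function of the last hidden vector. A generator outputs the token with the largest linear logit, with a fixed rule for ties. The count $W$ includes all trainable parameters, so $K$, $L$ and $\sum_\ell h_\ell$ are at most $W$.

### 2.2 Tie-Free Weights

Call a weight vector $\theta$ *tie-free* if, on every string, in every head and at every position, all maximizers have the same value vector.

**Lemma 1.** *Tie-freeness does not depend on the rule, and a tie-free $\theta$ gives the same hidden vectors under all three rules. Lebesgue-almost every $\theta$ is tie-free. On each string, the hidden vectors are continuous in the weights at every tie-free $\theta$.*

The proof is in Appendix A. For $\bullet\in\{\mathrm{left},\mathrm{right},\mathrm{avg}\}$, let $V_\bullet(L,W,T)$ be the largest VC dimension, on strings of length at most $T$, of an architecture with depth at most $L$ and at most $W$ parameters. Define $V_{\mathrm{free}}$ in the same way using only tie-free weights.

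### 2.3 Programs

A *program* is a Transformer with $O(1)$ coordinates, called registers, and $O(1)$ parameters in each head and each feed-forward network. One register holds the constant 1. Attention sublayers are residual, and unused heads have zero values. Two operations will do most of the work.

- **Local arithmetic.** A fixed expression built from affine maps, $\max$, $\min$ and $|\cdot|$ takes $O(1)$ blocks. This includes indicators of integer comparisons. It also includes the product of a bit $b$ and a number $z\in[0,C]$, which equals $\min(Cb,z)$.
- **Prefix maximum.** A head with query 1, whose key and value both equal a register $g$, returns $\max_{s\le t}g(s)$. Prefix minima are similar.

A program that uses only these operations is tie-free.

## 3 VC Dimension of Transformers on Tokens

Define
$$
\Lambda_{\mathrm{free}}(T)=\Lambda_{\mathrm{left}}(T)=\min\{\log T,\ L\log(W/L)\},
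$$
$$
\Lambda_{\mathrm{right}}(T)=\min\{\log T,\ (W/L)^{\Theta(L)}\},\qquad \Lambda_{\mathrm{avg}}(T)=\log T .
$$
The constant in the exponent of $\Lambda_{\mathrm{right}}$ may differ between upper and lower bounds.

**Theorem 2 (VC Dimension under NoPE).** *There is an absolute constant $C_0$ such that, for $L\ge C_0$, $W\ge C_0L$, $T\ge W^4$ and each $\bullet\in\{\mathrm{free},\mathrm{left},\mathrm{right},\mathrm{avg}\}$,*
$$
V_\bullet(L,W,T)=\Theta\bigl(WL\,\Lambda_\bullet(T)\bigr).
$$
*The lower bound on $V_{\mathrm{free}}$ survives the removal of any further null set of weights.*

*If blocks have at most $h$ heads and $W\ge C_0hL$, the largest VC dimension of rightmost attention over all lengths lies between $\Omega(W(h+1)^{L-O(1)})$ and $O(W(h+1)^L\log W)$.*

The next two subsections give the ingredients. Appendix D combines them.

### 3.1 Upper Bounds

Both bounds allow any positional encoding. Fix an architecture, consider inputs of length at most $T$, and let $\kappa=K\,P(T)$ bound the number of letters. We allow $T=\infty$ when $p$ has finite range.

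**Theorem 3 (Short Equivalent Inputs).** *Let $T_*=\binom{L+\kappa}{L}$. Every sequence of letters $x$ has a subsequence $\hat x$ of length at most $T_*$ on which every depth-$L$ leftmost Transformer gives the same output as on $x$. Consequently, the VC dimension under leftmost attention is $O(WL\log(WT_*))$.*

**Proof Sketch.** A leftmost head only selects the first occurrence of a hidden vector. In block 1 this is the first occurrence of a letter. In block $\ell$ it is a position reached from the start by at most $\ell$ moves of the form "go to the next $a$". Such positions do not depend on the weights, and there are fewer than $T_*$ of them. All other positions except the last can be deleted. See Appendix B.1. ∎

Rightmost attention can select arbitrarily late positions, so there we count functions.

**Theorem 4 (Number of Functions).** *Let $D=\prod_\ell(h_\ell+1)$. Under leftmost or rightmost attention, the class $\mathcal F$ of classifiers or generators of the architecture satisfies*
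$$
\log|\mathcal F|=O(WD\log\kappa+WL\log W).
$$

**Proof Sketch.** Once the selected positions are fixed, a hidden vector is computed by a tree with $D$ letters at its leaves. We partition the weights by the outcomes of all comparisons among such trees. Weights in one cell compute the same function on all strings. See Appendix B.2. ∎

### 3.2 Lower Bounds

**Theorem 5 (Distinct Values Suffice).** *Fix any rule and encoding. Suppose a program of depth $L_0$ with $W_0$ parameters has a register that takes $N$ distinct values along one string $x$. For all $n,k\ge1$ with $2k<N$, there is an architecture of depth $L_0+O(k)$, with $O(W_0+n+k)$ parameters, that shatters*
$$
n\,k\,\bigl\lfloor\log\bigl((N-1)/k\bigr)\bigr\rfloor
$$
*strings of the same length as $x$. It depends only on $n$, $k$ and the architecture of the program. The added blocks have one head each, and the shattering weights are tie-free if the program is.*

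**Proof Sketch.** Each of $n$ weights encodes an increasing list of $k$ positions through the values held there. In each round, every position measures the distance between its value and the current code. A prefix minimum finds the match, and the rescaled distance is the code of the remaining list. The input marks some positions, and the classifier reports whether a listed position is marked. See Appendix C.1. ∎

Storing many labels in one weight goes back to Bartlett, Maiorov and Meir (1998), and reading $\log T$ of them per layer is the idea of the Recursive Retrieval Machine of Yang, Srebro and Li. Theorem 5 requires only that the values be distinct. It remains to count how many positions each rule can tell apart.

**Lemma 6 (Telling Positions Apart).** *Under NoPE, for $q\ge2$ and $m\ge1$, there are programs with a register that takes $N$ distinct values on one string, as follows.*

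1. *Average attention: any $N$, with depth 1, $O(1)$ parameters and length $N$.*
2. *Tie-free: any $N\le q^m-1$, with depth $O(m)$, $O(mq)$ parameters and length $N$.*
3. *Rightmost attention: any $N\le 2^{q^m}$, with depth $m$, $q-1$ heads per block, $O(mq)$ parameters and length $Nq^m$. Here the register takes at least $N$ values.*

The proof is in Appendix C.2.

### 3.3 Arbitrary Positional Encodings

**Corollary 7 (When Length Independence Holds).** *For a rule and an encoding $p$, the following are equivalent.*

1. *Every architecture has finite VC dimension over all lengths.*
2. *The rule is leftmost or rightmost, and $p$ has finite range.*
3. *Every Transformer has only finitely many hidden vectors over all inputs.*

*Moreover, with constants depending only on $d_p$, for $L\ge C_0$ and $W\ge C_0L$,*
$$
V_{\mathrm{free}}=\Omega\bigl(WL\log(P(T)/L)\bigr)\ \text{ if } P(T)\ge4L,\qquad
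V_{\mathrm{avg}}=\Omega\bigl(WL\log(T/L)\bigr)\ \text{ if } T\ge4L .
$$

In particular, the upper bound of Yang, Srebro and Li is attained on long token inputs by every injective encoding. Under condition 3, a Transformer needs to store only the first or last occurrence of each hidden vector, in order. It is then a finite automaton reading letters.

## 4 Autoregressive CoT

A generator receives a prompt of length at most $T$ and appends $T'$ tokens, one at a time. The last token is its answer. We use the realizable setting of Joshi et al. (2025). Prompts are i.i.d. from an arbitrary distribution, and the target is in the class. With probability $1-\delta$, the learner must predict the answer with error at most $\varepsilon$. Lower bounds assume $\varepsilon<1/8$ and $\delta\le1/100$.

### 4.1 Learning from Traces

Here each example includes all $T'$ tokens. *Teacher forcing* returns any generator in the class that is consistent with them.

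**Theorem 8 (CoT Sample Complexity).** *Under the hypotheses of Theorem 2, for every $T'\ge1$, teacher forcing succeeds with*
$$
O\!\left(\frac{WL\,\Lambda_\bullet(T+T')\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)
$$
*examples. For some architecture, every learner needs $\Omega(WL\,\Lambda_\bullet(T)/\varepsilon)$ examples.*

At constant accuracy and confidence, the tie-free sample complexity over all lengths is therefore $\Theta(WL^2\log(W/L))$.

**Proof Sketch.** The short subsequences of Theorem 3 are nested along a trace, apart from their last letter. A trace of any length thus tests the generator on boundedly many inequivalent contexts. For the lower bound, the classifier of Theorem 5 repeats its label $T'$ times. See Appendix E.1. ∎

### 4.2 Learning from Final Answers

Now each example contains only the prompt and the answer.

**Theorem 9 (End-to-End Sample Complexity).**

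1. *Under leftmost or rightmost attention and any encoding, returning a generator consistent with the answers succeeds with*
$$
O\!\left(\frac{WD\log\bigl(K\,P(T+T')\bigr)+WL\log W+\log(1/\delta)}{\varepsilon}\right)
$$
*examples, where $D=\prod_\ell(h_\ell+1)$.*
2. *Under NoPE, for $L\ge C_0$ and $W\ge C_0L$, some architecture with one head per block requires $\Omega(W\min\{T',2^{cL}\}/\varepsilon)$ examples, where $c>0$ is absolute. This holds for tie-free targets and prompts of length at most $L$.*

For single-head tie-free Transformers, the worst-case end-to-end complexity over all lengths is thus $W2^{\Theta(L)}$, up to a factor $\log W$. Traces reduce the exponential dependence on depth to a quadratic one.

**Proof Sketch.** Part 1 follows from Theorem 4. For part 2, the generator prints the binary digits of one of its weights. Depth $O(m)$ suffices to keep a clock for $2^m$ steps and to add up the digits already printed. The prompt says at which digit to stop. See Appendix E.2. ∎

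## 5 Discussion

**Tie-Breaking.** Leftmost and rightmost attention were already known to differ in expressive power (Jerad et al., 2025). Theorem 2 shows that their sample complexities differ exponentially. The weights with ties form a null set, but they include uniform attention, which is how a NoPE model counts. The small dimension of the other weights reflects their limited expressive power.

**Online Learning.** By the halving algorithm, Theorem 4 is also a mistake bound. No similar bound holds for averaging. Using the register $1/t$ from Lemma 6, a constant-size NoPE program computes $\frac1T\sum_{t\le T}b_t/t$ for input bits $b_t$. Distinct sets of primes give distinct sums. Thresholds on this value therefore force $\Omega(T/\log T)$ mistakes, by binary search.

**Softmax Attention.** The lower bound $\Omega(WL\log T)$ carries over to NoPE softmax Transformers. Softmax performs uniform averaging exactly. With the query scaled by $\beta$, it computes a prefix maximum to within $(\ln T)/\beta$. All other operations are Lipschitz, and the outputs have margin $1/2$. Softmax is continuous in the weights, so removing a null set does not help there.

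**Open Problems.** We do not improve the polynomial upper bound for softmax. In terms of $W$ and $L$ alone, our bounds for rightmost attention match only up to constants in the exponent. We also do not determine the end-to-end sample complexity of average attention under NoPE.

## Appendix A. Technical Preliminaries

### A.1 Standard Bounds

**Sample complexity.** A class of VC dimension $d$ is learned by any consistent rule from $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples. For a finite class $\mathcal F$, $O(\log(|\mathcal F|/\delta)/\varepsilon)$ examples suffice (Blumer et al., 1989). If $d\ge2$, every learner needs $\Omega(d/\varepsilon)$ examples (Ehrenfeucht et al., 1989).

**Sign patterns.** Any $m\ge W$ polynomials of degree at most $\Delta$ in $W$ variables realize at most $(8e\Delta m/W)^W$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995).

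The next lemma is the growth bound of Yang, Srebro and Li. We include its proof because we apply it to subsequences, whose letters keep their original positional vectors.

**Lemma 10.** *On $M$ fixed sequences of at most $T$ letters, an architecture realizes at most $(MTW)^{O(WL)}$ output vectors, under each rule.*

*Proof.* Process the $O(L)$ attention sublayers, ReLU layers and output layer in order. Maintain a partition of $\mathbb R^W$ such that all earlier decisions are fixed on each cell. With its maximizers fixed, a head returns a fixed linear combination of values. Hence the hidden coordinates are polynomials of degree $O(L)$ on a cell.

The next decisions are determined by the signs of at most $MT^3W^2$ polynomials of degree $O(L)$: score differences, pre-activations or logit differences. Each stage therefore multiplies the number of cells by at most $(MTW)^{O(W)}$. ∎

We use the following consequence of $L\le W$. If $A\ge W$ and $2^n\le(nA)^{O(WL)}$, then $n=O(WL\log A)$.

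### A.2 Proof of Lemma 1

Suppose the inputs to a block agree under the three rules. Then so do its sets of maximizers. If these carry a common value, the outputs agree as well. Induction on blocks proves the first claim.

Fix a string, a head, positions $s,s'\le t$, and all parameters before that head's block. If $H_s=H_{s'}$, the two values are equal. Otherwise
$$
\langle\mathsf{Qry}(H_t),\ \mathsf{Key}(H_s)-\mathsf{Key}(H_{s'})\rangle
$$
is a nonzero polynomial in the head's query and key parameters, so it vanishes on a null set. Fubini's theorem and a countable union prove the second claim.

Finally, let $\theta$ be tie-free, and suppose the inputs to a block are continuous at $\theta$. For nearby weights, every maximizer is also a maximizer at $\theta$. The head then returns a convex combination of vectors close to their common value. Induction proves continuity. ∎

## Appendix B. Proofs of the Upper Bounds

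### B.1 Proof of Theorem 3

The *greedy match* of a word in $x$ sends each of its letters to the first occurrence strictly after the previously matched position. Let $S_\ell$ be the set of positions where the greedy match of a nonempty word of length at most $\ell$ ends. Thus $\emptyset=S_0\subseteq S_1\subseteq\cdots$. These are the left-to-right rankers of Weis and Immerman (2009).

**Step 1: Heads only select greedy positions.** We prove the following by induction on $\ell$.

- $(a_\ell)$ If $t'\le t$ carry the same letter and $(t',t]\cap S_\ell=\emptyset$, then $H^{(\ell)}_{t'}=H^{(\ell)}_t$.
- $(b_\ell)$ Every head of block $\ell+1$ selects a position in $S_{\ell+1}$.

Statement $(a_0)$ is immediate.

Assume $(a_\ell)$ and let $t\notin S_{\ell+1}$. Let $s$ be the last element of $S_\ell$ before $t$, or $-1$ if there is none. The first occurrence $t'$ after $s$ of the letter at $t$ lies in $S_{\ell+1}$, so $t'<t$. The interval $(t',t]$ misses $S_\ell$, so $H^{(\ell)}_{t'}=H^{(\ell)}_t$. Thus $t$ is never a leftmost maximizer, which proves $(b_\ell)$.

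Now let $t',t$ satisfy the hypothesis of $(a_{\ell+1})$. By $(a_\ell)$ they enter block $\ell+1$ with the same vector, and hence the same queries. They see the same elements of $S_{\ell+1}$. By $(b_\ell)$, each head selects the same position for both. This proves $(a_{\ell+1})$.

Let $\hat x$ be the subsequence at $S_L$ together with the last position. Every selected position is retained, and it remains the leftmost maximizer after the deletion. By induction on blocks, all retained hidden vectors are unchanged.

**Step 2: There are few greedy positions.** This count is known from the study of piecewise testable languages (Masopust and Thomazo, 2015). Let $f(\ell,\kappa)$ be the largest possible $|S_\ell|$ with at most $\kappa$ letters. Write $x=yaz$, where the displayed $a$ is the last of the first occurrences of letters.

The string $y$ uses at most $\kappa-1$ letters. A greedy match that ends in $z$ places its first letter in $ya$. Its part in $z$ is therefore the greedy match in $z$ of a word of length at most $\ell-1$. Hence
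$$
f(\ell,\kappa)\le f(\ell,\kappa-1)+1+f(\ell-1,\kappa),\qquad f(0,\kappa)=f(\ell,0)=0 .
$$
Pascal's identity gives $f(L,\kappa)+1\le T_*$, so $|\hat x|\le T_*$.

**Step 3: Counting outputs.** If $n$ strings are shattered, apply Lemma 10 to their subsequences. This gives $2^n\le(nT_*W)^{O(WL)}$, and so $n=O(WL\log(WT_*))$. ∎

### B.2 Proof of Theorem 4

Describing hidden vectors by tuples of selected inputs is standard for a single Transformer (Hao et al., 2022; A. Yang et al., 2024). We use it for all weights at once.

Let $\mathcal T_0$ be the set of letters, and let $\mathcal T_\ell=\mathcal T_{\ell-1}^{\,h_\ell+1}$. Then $|\mathcal T_\ell|\le\kappa^{D_\ell}$, where $D_\ell=\prod_{i\le\ell}(h_i+1)$. For a letter $\tau$, let $H_\tau(\theta)$ be its input vector. For $\tau=(\tau_0,\dots,\tau_{h_\ell})\in\mathcal T_\ell$, let $H_\tau(\theta)$ be the output of block $\ell$ at a position with input $H_{\tau_0}$, when head $i$ reads a position with input $H_{\tau_i}$.

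Refine $\mathbb R^W$ block by block. At block $\ell$, first fix the signs of
$$
\langle\mathsf{Qry}(H_\tau),\ \mathsf{Key}(H_\sigma)-\mathsf{Key}(H_{\sigma'})\rangle
$$
for every head and all $\tau,\sigma,\sigma'\in\mathcal T_{\ell-1}$. Then fix the ReLU signs for all $\tau\in\mathcal T_\ell$, one layer at a time. At the end, fix the output comparisons for all $\tau\in\mathcal T_L$.

Each of the $O(1)$ stages of block $\ell$ uses at most $W^2\kappa^{3D_\ell}$ polynomials of degree $O(L)$. Since $D_\ell\ge2D_{\ell-1}$, the logarithm of the number of cells is
$$
O\Bigl(\sum_{\ell\le L}W\bigl(D_\ell\log\kappa+\log W\bigr)\Bigr)=O(WD\log\kappa+WL\log W).
$$

Fix a cell and any string. By induction on $\ell$, each position has a tuple $\tau\in\mathcal T_\ell$, the same throughout the cell, with hidden vector $H_\tau(\theta)$. Indeed, the tuples at level $\ell-1$ and the fixed signs determine all maximizers, and the rule then determines the selected positions. So the output on every string is constant on the cell. ∎

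## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 5

**Setup.** Rescale the register so that its values $v_t$ along $x$ lie in $[0,1]$. Let $\gamma\le1$ be the smallest gap between distinct values, and put
$$
M=5/\gamma,\qquad B=\lfloor\log((N-1)/k)\rfloor .
$$
Call a position *fresh* if its value has not occurred earlier. There are $N-1$ fresh positions other than position 0. Split the first $k2^B$ of them into $k$ consecutive groups. Write $\pi(u,e)$ for position number $e\in\{0,\dots,2^B-1\}$ of group $u\in\{1,\dots,k\}$.

**Input Construction.** Give each token a marked and an unmarked copy, and add $n$ further unmarked copies of $x_0$. Copies have the same embedding in the original registers. A new register $b$ holds the mark. A new register $\alpha$ holds a weight $\alpha_j\ge0$ on the $j$-th extra copy, and is zero on all other tokens. Both are carried unchanged through the original program.

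For $1\le j\le n$, $1\le u\le k$ and $0\le i<B$, form $X(j,u,i)$ from $x$ as follows. Use the $j$-th extra copy at position 0. Mark exactly those positions $\pi(u,e)$ for which bit $i$ of $e$ is 1. The values $v_t$ are the same on all these strings.

**Parameter Encoding.** Fix labels $y(j,u,i)\in\{0,1\}$ and an index $j$. Let
$$
t_0=0,\qquad t_u=\pi\Bigl(u,\ \sum_i y(j,u,i)2^i\Bigr),
$$
so that $t_0<t_1<\dots<t_k$. Define $\rho_k=0$ and $\rho_{u-1}=v_{t_u}+\rho_u/M$. Every $\rho_u$ lies in $[0,2]$. Set $\alpha_j=\rho_0$.

**Layer Dynamics.** Compute $r_0(t)=\max_{s\le t}\alpha(s)=\rho_0$. For $u=1,\dots,k$, compute
$$
g_u(t)=M\,|r_{u-1}(t)-v_t|,\qquad r_u(t)=\min_{s\le t}g_u(s).
$$
We claim that $r_u(t)=\rho_u$ for $t\ge t_u$, and that $r_u(t)\ge3$ for $t<t_u$. This holds for $u=0$. Assume it for $u-1$.

- If $t<t_{u-1}$, then $g_u(t)\ge2M\ge3$. Also $v_t\ne v_{t_u}$, because $t_u$ is fresh.
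- If $t\ge t_{u-1}$, then $g_u(t)=|M(v_{t_u}-v_t)+\rho_u|$. This equals $\rho_u$ when $v_t=v_{t_u}$, and is at least $5-2=3$ otherwise.

Therefore
$$
g_u(t)=\rho_u\le2\ \text{ if } v_t=v_{t_u},\qquad g_u(t)\ge3\ \text{ otherwise.}\tag{1}
$$
Since $t_u$ is fresh, the claim follows for $u$.

**Output.** Keep a running minimum over the rounds, and finish with a prefix minimum, to obtain
$$
z(t)=\min_{s\le t}\ \min_{u'\le k}\ \bigl[g_{u'}(s)+3(1-b(s))\bigr].\tag{2}
$$
Marked positions are fresh. By (1), at the last position we have $z\le2$ if some $t_{u'}$ is marked, and $z\ge3$ otherwise. On $X(j,u,i)$, only $t_u$ can be marked, and it is marked exactly when $y(j,u,i)=1$. The logit $5/2-z$ thus gives every label correctly, with margin at least $1/2$.

**Parameter Budget.** We added $O(1)$ registers and $O(k)$ single-head blocks of local arithmetic and prefix extrema. The vocabulary was doubled and enlarged by $n$ tokens. This gives the stated size and preserves tie-freeness. ∎

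### C.2 Proof of Lemma 6

In this proof, number positions from 1. For $t\ge1$, let $\nu(t)$ be the number of trailing zeros of $t$ in base $q$, and let $a(t)$ be its last nonzero digit. Call $(\nu(t),a(t))$ the *marker* of $t$.

**Part 1.** On the string $10\cdots0$, a head with constant scores returns $1/t$ at position $t$. This is the device of Kazemnejad et al. (2023).

**Part 2.** Let token $t$ be the marker of $t$, for $1\le t\le N\le q^m-1$. This needs at most $mq$ tokens. Put $A_m=0$, and for $\ell=m-1,\dots,0$ compute
$$
A_\ell(t)=\max_{s\le t}\bigl[q\,A_{\ell+1}(s)+a(s)\,\mathbf 1[\nu(s)=\ell]\bigr].\tag{3}
$$
We claim that $A_\ell(t)=\lfloor t/q^\ell\rfloor$. Assume this for $\ell+1$. The term at $s$ is at most $\lfloor s/q^\ell\rfloor\le\lfloor t/q^\ell\rfloor$. If digit $\ell$ of $t$ is zero, the bound is attained at $s=t$. Otherwise it is attained at $s=q^\ell\lfloor t/q^\ell\rfloor$. Hence $A_0(t)=t$, and only the operations of Section 2.3 were used.

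**Part 3.** Concatenate $N$ segments of length $q^m$. Token $i$ of a segment consists of the marker of $i$ and one bit. Different segments spell different bit strings. The embedding holds the bit in a register $v$, along with $\mu$ and $\mu^2$, where $\mu$ is an integer code of the marker. A head with score $-(\mu-\mu_0)^2$ selects the most recent marker with code $\mu_0$, if there is one.

In block $\ell=1,\dots,m$, head $a\in\{1,\dots,q-1\}$ looks for the marker $(\ell-1,a)$. It adds $2^{aq^{\ell-1}}$ times the selected value of $v$ to the register $v$. The feed-forward sublayer does nothing.

We claim that after block $\ell$, at every index $i$ divisible by $q^\ell$, the register lies in $\{0,\dots,2^{q^\ell}-1\}$ and determines the last $q^\ell$ bits. At such an index, head $a$ selects index $i-q^\ell+aq^{\ell-1}$ of the same segment. These $q-1$ indices and $i$ itself end the $q$ consecutive pieces of length $q^{\ell-1}$. By induction their registers encode those pieces. The update makes them the digits of one number in base $2^{q^{\ell-1}}$, which proves the claim.

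After block $m$, the ends of the $N$ segments hold distinct values. Doubly exponential counters also appear, for a different purpose, in Bergsträßer et al. (2025). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 7

### D.1 Theorem 2

**Upper bounds.** Lemma 10 gives $O(WL\log T)$ in all cases. Under NoPE, $\kappa=K\le W$. Since $W\ge2L$,
$$
\log W\le L\log(W/L),\qquad \log\tbinom{L+W}{L}=O(L\log(W/L)).
$$
Theorem 3 now gives the bound on $V_{\mathrm{left}}$. Lemma 1 gives $V_{\mathrm{free}}\le V_{\mathrm{left}}$.

Since $\sum_\ell h_\ell\le W$, the AM–GM inequality gives $D\le(1+W/L)^L$. With at most $h$ heads per block, $D\le(h+1)^L$. Theorem 4 then gives both bounds for rightmost attention.

**Lower bounds.** Choose a small absolute $c>0$, and then $C_0$ large. Put
$$
m=k=\lfloor cL\rfloor,\qquad q=\lfloor cW/L\rfloor,\qquad n=\lfloor cW\rfloor .
$$
Applying Theorem 5 to any program of Lemma 6 stays within depth $L$ and $W$ parameters. It shatters $\Omega(WL\log(N/k))$ strings for the following values of $N$. Note that $k,q\le T^{1/4}$.

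- **Average.** Take $N=T$. Then $\log(N/k)=\Omega(\log T)$.
- **Tie-free and leftmost.** Take $N=\min\{T,q^m-1\}$. Then $\log(N/k)=\Omega(\min\{\log T,m\log q\})$.
- **Rightmost.** Let $m'\le m$ be the largest integer with $q^{m'}\le\sqrt T$. Use part 3 with $m'$ and $N=\min\{\lfloor\sqrt T\rfloor,2^{q^{m'}}\}$, so the length is at most $T$. If $m'<m$, then $q^{m'}>T^{1/4}$ and $N=\lfloor\sqrt T\rfloor$. In either case $\log(N/k)=\Omega(\min\{\log T,q^m\})$, and $q^m=(W/L)^{\Omega(L)}$.

For the statement about heads, take $q=h+1$, $k=1$, $m=L-O(1)$ and $N=2^{q^m}$. This shatters at least $n(q^m-1)$ strings.

Finally, the tie-free shattering weights have positive margin on finitely many strings. By Lemma 1, each labeling is realized on an open set of weights. Removing a null set therefore loses no labeling. ∎

### D.2 Corollary 7

Reserve $d_p$ registers for $p(t)$. Some linear functional separates its $P(T)$ values, so Theorem 5 applies with $N=P(T)$ and a tie-free program. Under averaging, part 1 of Lemma 6 runs in the other registers and gives $N=T$. Taking $k=\Theta(L)$ and $n=\Theta(W)$ proves the two displayed bounds.

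If condition 2 holds, Theorem 4 gives condition 1, and the tuples in its proof give condition 3. If condition 2 fails, then either $p(t)$ or $1/t$ supplies infinitely many hidden vectors, so condition 3 fails. In that case Theorem 5 with $n=k=1$ gives one architecture that shatters arbitrarily large sets, so condition 1 fails. ∎

## Appendix E. Proofs of the CoT Bounds

### E.1 Proof of Theorem 8

**Upper bound.** As in Yang, Srebro and Li, it suffices to bound the VC dimension of the loss that indicates whether a generator fails to reproduce a given trace. Teacher forcing has zero empirical loss, and a correct trace has a correct answer. The losses on $n$ examples are determined by the next-token outputs on $nT'$ prefixes.

Lemma 10 gives the bound $O(WL\log(T+T'))$ under every rule. Theorem 4 gives the length-independent bound for rightmost attention.

For leftmost attention and tie-free weights, observe that the set $S_L$ of a prefix is the restriction of the set $S_L$ of the whole sequence. The subsequence of Theorem 3 for a prefix is thus an initial segment of one fixed sequence, followed by at most one letter. Each example gives at most $(\kappa+1)T_*\le T_*^2$ such subsequences. Shattering then requires $2^n\le(nT_*^3W)^{O(WL)}$, so $n=O(WL^2\log(W/L))$.

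**Lower bound.** Add two unmarked answer tokens 1 and 0 to the construction of Theorem 5. Give them logits $5/2-z$ and $z-5/2$, and give all other tokens logit 0. The generator first outputs the label.

An appended unmarked token contributes a term of at least 3 to (2), so it does not change which side of $5/2$ the register $z$ is on. The trace is therefore the label repeated $T'$ times. A CoT learner thus yields an ordinary learner on the shattered sets of Theorem 2, and the VC lower bound applies. ∎

### E.2 Proof of Theorem 9

The answer map is determined by the generator's values on contexts of length at most $T+T'$. Part 1 therefore follows from Theorem 4 and the bound for finite classes. We prove part 2.

**Prompts and Traces.** Let $m=\min\{\lfloor cL\rfloor,\lfloor\log(T'+1)\rfloor\}$, $R=2^m-1$ and $n=\lfloor cW\rfloor$, with $c$ small. Use base $q=2$ for $\nu$. The vocabulary has:

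- group tokens $G_1,\dots,G_n$ and index tokens $I_0,\dots,I_{m-1}$;
- work tokens $(\nu,b)$, for $0\le\nu<m$ and $b\in\{0,1\}$;
- answer tokens 0 and 1.

For $1\le j\le n$ and $1\le i\le R$, the prompt $X(j,i)$ is $G_j$ followed by the tokens $I_\ell$ for which bit $\ell$ of $i$ is 1.

Fix $j$, and let $y_1,\dots,y_R$ be the desired labels of its prompts. The embedding of $G_j$ stores
$$
\alpha=\sum_{r=1}^R y_r2^{-r}+2^{-R-1}.
$$
On $X(j,i)$, the intended trace is $(\nu(1),y_1),\dots,(\nu(i-1),y_{i-1})$, followed by the answer $y_i$ repeated. Since $T'\ge R$, its last token is $y_i$.

We build a program that continues every prefix of this trace correctly. At position $s$, let $t=t(s)\le i-1$ be the number of work tokens so far. Let $b(s)$ be the bit of a work token, and 0 on other tokens.

**First Pass.** Prefix maxima recover $\alpha$ and the bits of $i$, and so $i$ itself, in $O(m)$ blocks.

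Run (3), with non-work tokens contributing no digit. The same argument gives $A_\ell=\lfloor t/2^\ell\rfloor$, and hence the bits $t_\ell=A_\ell-2A_{\ell+1}$. Starting from $w=1$, the updates
$$
w\leftarrow w-(1-2^{-2^\ell})\min(w,t_\ell)
$$
give $w=2^{-t}$. Since $t<R$, a running minimum gives $\nu(t+1)=\min_\ell(\ell+m\,t_\ell)$.

Once $t$ is known, any $A_\ell$ can be recomputed in $O(1)$ blocks. It is $2^{-\ell}$ times the prefix maximum of the register that equals $t$ on work tokens with $\nu\ge\ell$, and 0 elsewhere. So $O(1)$ registers suffice.

**Second Pass.** We add up the printed digits with the prefix-sum scheme of Sklansky (1960). Let $U_\ell(s)\in[0,1]$ be the sum of $y_r2^{-r}$ over those $1\le r\le t(s)$ with $\lfloor r/2^\ell\rfloor=A_\ell(s)$. Then
$$
U_0(s)=\max_{s'\le s}\bigl[2t(s')+\min(b(s'),w(s'))\bigr]-2t(s),
$$
$$
U_{\ell+1}(s)=U_\ell(s)+\min\Bigl\{t_\ell(s),\ \max_{s'\le s}\bigl[2A_{\ell+1}(s')+\min(U_\ell(s'),1-t_\ell(s'))\bigr]-2A_{\ell+1}(s)\Bigr\}.
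$$
In both formulas, the doubled term confines the maximum to the current dyadic interval of clock values. In the second, if $t_\ell(s)=1$, the maximum retrieves the total of the left half of that interval. If $t_\ell(s)=0$, nothing is added. Thus $U_m=\sum_{r\le t}y_r2^{-r}$.

**Output.** The number $\beta=\alpha-U_m-w/2$ is at least $2^{-R-1}$ if $y_{t+1}=1$, and at most $-2^{-R-1}$ otherwise. Clipping $2^{R+1}\beta$ to $[0,1]$ gives $y_{t+1}$.

Give answer token $b$ the code $b$, work token $(\nu,b)$ the code $2\nu+2+b$, and the remaining tokens other distinct integer codes. The intended next token has code
$$
\chi=y_{t+1}+\min\{2\nu(t+1)+2,\ 2m(i-t-1)\}.
$$
Giving code $e$ the logit $2e\chi-e^2$ selects it, with margin at least 1. Answer tokens leave $t$ unchanged, so the answer repeats.

**Putting It Together.** The program has $O(m)$ single-head blocks and $O(m+n)$ parameters. It uses only local arithmetic and prefix maxima, so it is tie-free. Its answers shatter the $nR=\Omega(W\min\{T',2^{cL}\})$ prompts $X(j,i)$. By Lemma 1 this remains true after removing any null set of weights. The VC lower bound completes the proof. ∎
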